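# APPROXIMATE CONTROLLABILITY OF A PROPAGATING GRAPH IN THE $(H^1)'$-NORM BY TWO-VALUED SPEEDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short constructive proof of the approximate controllability theorem of Deckelnick, Elliott, and Styles for a periodic, initially flat graph moving with a piecewise constant normal speed. The speeds lie in $(0,\beta]$ and may be arbitrarily small. On a partition of width $h$, every measurable target with values in $[0,\beta T]$ is reached at time $T$ up to an error $\sqrt2\,\beta Th$ in the $(H^1)'$-norm, by a speed with at most two values. The proof uses two test functions, a rounding rule, and an integration by parts.

**Key words.** approximate controllability, eikonal equation, viscosity solution, sum-up rounding

**AMS subject classifications.** 49J20, 49L25, 93B05

## 1. Introduction

This note deals with the initial value problem

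$$y_t=a(x)\sqrt{1+y_x^2}\quad\text{in }\mathbb R\times(0,T],\tag{1.1}$$

$$y(\cdot,0)=0\quad\text{in }\mathbb R,\tag{1.2}$$

where $a$ and $y$ are 2-periodic in $x$. The graph of the solution $y_a$ is a front with normal velocity $a>0$, for example the surface of a striated material during etching. The task is to choose $a$ so that the final profile $y_a(\cdot,T)$ is close to a given shape $y_T$ on $I=[-1,1]$.

Deckelnick, Elliott, and Styles [3] studied this problem for the set $K_\beta$ of speeds that take values in $(0,\beta]$ and are constant on each cell of a given partition of $I$. Let $h$ be the largest cell length. Their controllability theorem [3, Theorem 3.2] states that if $y_T\in C^0(I)$ and $0<y_T<\beta T$, then

$$\inf_{a\in K_\beta}\|y_a(\cdot,T)-y_T\|_{(H^1)'}\le\big(\sqrt2\,\beta T+\|y_T\|_{L^2(I)}\big)\,h.\tag{1.3}$$

The only proof known to us is the one in [3]. It applies the Brouwer degree to the map that sends the speeds to the cell means of $y_a(\cdot,T)$. The continuity of this map rests on compactness, stability, and uniqueness for equations with discontinuous speed. Its boundary behavior is derived from an explicit solution and from two results obtained by parabolic regularization: monotonicity in $a$, and a formula for the solution on cells of maximal speed.

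We avoid these steps by not matching the cell means. Each cell is given either the speed $\beta$ or a very small speed, so that the final profile is nearly a step function with values $\beta T$ and $0$. The cells then cease to interact, and a single pass from left to right selects the fast ones so that the accumulated error stays small. This proves (1.3) without the term $\|y_T\|_{L^2(I)}$, and for all measurable targets with $0\le y_T\le\beta T$.

The selection rule is the sum-up rounding of mixed-integer optimal control; see Sager, Bock, and Diehl [7]. Its error bound and the passage to weak approximation are well known in that field; see also [5, 6]. Testing against smooth barriers is a standard device for viscosity solutions, cf. [1]. The behavior of a fast cell, and of one slow cell among fast ones, was already determined in [3, Corollary 2.6 and Lemma 3.1]. Our contribution is the observation that two-valued speeds suffice for (1.3). Every estimate that we need is proved below.

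Section 2 fixes the setting and derives two bounds for the state. Section 3 contains the rounding argument and the theorem.

## 2. Formulation and bounds

**2.1. Mathematical setting.** Fix $T,\beta>0$ and points $-1=\hat x_0<\hat x_1<\dots<\hat x_L=1$. Put $I_i=(\hat x_{i-1},\hat x_i)$ and $h=\max_i|I_i|$. The set $K_\beta$ consists of the 2-periodic functions $a$ that equal a constant $a_i\in(0,\beta]$ on each $I_i$ and equal the mean of the two adjacent constants at each node. The upper and lower semicontinuous envelopes $a^*$ and $a_*$ agree with $a_i$ on $I_i$. At a node they are, respectively, the larger and the smaller adjacent constant.

For $g\in L^2(I)$ we write

$$\|g\|_{(H^1)'}=\sup\Big\{\int_I g\varphi\ \Big|\ \varphi\in H^1(I),\ \int_I\big(\varphi^2+(\varphi')^2\big)\le1\Big\}.$$

In particular, $\|g\|_{(H^1)'}\le\|g\|_{L^2(I)}$.

Solutions are understood in the sense of Ishii [4], as in [3, Definition 2.3].

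**DEFINITION 2.1.** *Let $y\in C^0(\mathbb R\times[0,T])$ be 2-periodic in $x$ with $y(\cdot,0)=0$. We call $y$ a viscosity solution of (1.1), (1.2) if, for all $\zeta\in C^\infty(\mathbb R\times(0,\infty))$ and $(x_0,t_0)\in\mathbb R\times(0,T]$,*

$$\zeta_t\le a^*\sqrt{1+\zeta_x^2}\ \text{ at }(x_0,t_0)\quad\text{whenever }y-\zeta\text{ has a local maximum there},\tag{2.1}$$

$$\zeta_t\ge a_*\sqrt{1+\zeta_x^2}\ \text{ at }(x_0,t_0)\quad\text{whenever }y-\zeta\text{ has a local minimum there}.\tag{2.2}$$

For each $a\in K_\beta$ there is exactly one Lipschitz continuous viscosity solution $y_a$; see [2] and [3, Theorem 2.4]. This fact serves only to define the symbol $y_a$ in (1.3). The arguments below apply to any function satisfying Definition 2.1.

**2.2. Bounds for the state equation.** The next lemma is all that we need to know about (1.1).

**LEMMA 2.2.** *Let $a\in K_\beta$.*

(a) *We have $y_a(\cdot,T)\ge a_iT$ on $I_i$, $i=1,\dots,L$.*

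(b) *If $b\in C^\infty(\mathbb R)$ is 2-periodic and*

$$b>a^*\sqrt{1+T^2(b')^2}\quad\text{in }\mathbb R,\tag{2.3}$$

*then $y_a(\cdot,T)\le Tb$.*

*Proof.* (a) Fix $\bar x\in I_i$ and $c<a_i$, and let $\zeta(x,t)=ct-k(x-\bar x)^2$. The function $y_a-\zeta$ vanishes at $(\bar x,0)$. Since $y_a$ is bounded, we can take $k>0$ so large that $y_a-\zeta>0$ whenever $x\notin I_i$. Then $y_a-\zeta$ attains its minimum over $\mathbb R\times[0,T]$ at a point $(x_0,t_0)$ with $x_0\in I_i$. If $t_0>0$, then (2.2) gives $c\ge a_i$, which is false. So $t_0=0$, and the minimum equals $k(x_0-\bar x)^2\ge0$. Hence $y_a(\bar x,T)\ge cT$, and we let $c\nearrow a_i$.

(b) Let $\zeta(x,t)=t\,b(x)$. By periodicity, $y_a-\zeta$ attains its maximum over $\mathbb R\times[0,T]$ at some point $(x_0,t_0)$. If $t_0>0$, then (2.1) gives $b(x_0)\le a^*(x_0)\sqrt{1+t_0^2\,b'(x_0)^2}$, contrary to (2.3). So $t_0=0$, and the maximum is zero. $\square$

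## 3. Approximate controllability in the $(H^1)'$-norm

We first replace the target by a two-valued step function, using sum-up rounding. The characteristic function of a set $A$ is denoted by $\chi_A$.

**LEMMA 3.1.** *Let $M>0$ and let $f:I\to[0,M]$ be measurable. There is a union $A$ of closed cells $\bar I_i$, possibly empty, such that*

$$\|M\chi_A-f\|_{(H^1)'}\le\tfrac54Mh.$$

*Proof.* We select the cells from left to right so that

$$E(x):=\int_{-1}^x(M\chi_A-f)$$

satisfies $|E(\hat x_i)|\le Mh/2$ for all $i$. Clearly $E(\hat x_0)=0$. Suppose that the first $i-1$ cells have been treated, and put $e=E(\hat x_{i-1})-\int_{I_i}f$.

*Case 1.* If $e\ge-Mh/2$, we omit the $i$th cell. Then $-Mh/2\le e=E(\hat x_i)\le E(\hat x_{i-1})$.

*Case 2.* If $e<-Mh/2$, we include it. Then $E(\hat x_{i-1})\le E(\hat x_i)=e+M|I_i|<Mh/2$.

In both cases the bound passes from $\hat x_{i-1}$ to $\hat x_i$. Since $E$ is monotone on each cell, $|E|\le Mh/2$ throughout $I$.

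Now let $\varphi\in H^1(I)$ satisfy $\int_I(\varphi^2+(\varphi')^2)\le1$. The Cauchy–Schwarz inequality gives $\int_I|\varphi'|\le\sqrt2$ and

$$|\varphi(1)|=\frac12\Big|\int_I\big(\varphi+(x+1)\varphi'\big)\Big|\le\frac12\Big(2+\frac83\Big)^{1/2}=\sqrt{7/6}.$$

Integrating by parts, we obtain

$$\int_I(M\chi_A-f)\varphi=E(1)\varphi(1)-\int_IE\varphi'\le\frac{Mh}{2}\Big(\sqrt{7/6}+\sqrt2\Big)\le\frac54Mh.\qquad\square$$

It remains to produce this step function, up to a small error, as a final state.

**THEOREM 3.2.** *Let $y_T:I\to[0,\beta T]$ be measurable. There is a selection of cells such that, for all sufficiently small $\epsilon>0$, the speed $a\in K_\beta$ with $a_i=\beta$ on the selected cells and $a_i=\epsilon$ on the others satisfies*

$$\|y_a(\cdot,T)-y_T\|_{(H^1)'}\le\sqrt2\,\beta Th.$$

*In particular, (1.3) holds.*

*Proof.* Select the cells by Lemma 3.1 with $f=y_T$ and $M=\beta T$, and extend their union $A$ periodically to a closed subset of $\mathbb R$. Given $\eta>0$, choose a 2-periodic $\psi\in C^\infty(\mathbb R)$ with

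$$0\le\psi\le1,\qquad\psi=1\text{ on }A,\qquad\|\psi-\chi_A\|_{L^2(I)}\le\eta.$$

For example, mollify the characteristic function of a small neighborhood of $A$.

Put $b=\beta\psi+\eta$. At points of $A$ the function $\psi$ is maximal, so $b'=0$ and $b=\beta+\eta>a^*$ there. Outside $A$ we have $a^*=\epsilon$ and $b\ge\eta$. Hence (2.3) holds for every $\epsilon\in(0,\beta]$ with

$$\epsilon\sqrt{1+T^2\|b'\|_{L^\infty}^2}<\eta.$$

Since $b$ does not depend on $\epsilon$, this covers all sufficiently small $\epsilon>0$. For these, the two parts of Lemma 2.2 give

$$\beta T\chi_A\le y_a(\cdot,T)\le\beta T\psi+\eta T\quad\text{a.e. in }I.$$

Consequently,

$$\begin{aligned}\|y_a(\cdot,T)-y_T\|_{(H^1)'}&\le\|y_a(\cdot,T)-\beta T\chi_A\|_{L^2(I)}+\|\beta T\chi_A-y_T\|_{(H^1)'}\\&\le(\beta+\sqrt2)\,T\eta+\tfrac54\beta Th.\end{aligned}$$

As $\frac54<\sqrt2$, the assertion follows by fixing $\eta$ small enough. $\square$

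*Remark 3.3.* On the way to (1.3), the degree argument finds a speed for which $y_a(\cdot,T)$ and $y_T$ have the same mean on every cell [3, (3.4)]. That identity is not part of the statement of [3, Theorem 3.2], and we neither use nor recover it. In both proofs the smallest speed may depend on the partition.

## 4. Conclusion

We have derived the controllability estimate of [3] directly from the definition of a viscosity solution, with a smaller constant and for all measurable targets with values in $[0,\beta T]$. The control takes the maximal speed on cells found by one pass through the partition, and a sufficiently small positive speed elsewhere. The argument requires no degree theory, no regularization of the equation, and no continuous or monotone dependence of the state on the control.
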